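\documentclass[journal,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ravg}{{r_{\rm avg}}}
\newcommand{\minrank}{{{\rm minrk}_q}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\cw}{\pmb{c}}

\title{Rate versus Average Locality in Index Coding: The Exact Worst Case for Every Normalized Min-Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locality of a receiver in index coding is the number of codeword symbols that it reads per symbol that it demands.
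The trade-off between locality and broadcast rate has been determined for linear codes on directed cycles, whose min-rank is one less than the number $N$ of receivers.
We determine the worst-case trade-off between normalized rate and average locality for problems of min-rank at most $\kappa N$, for every $0<\kappa<1$.
It is the piecewise linear curve on which average locality $1+(t-1)\kappa$ corresponds to rate $N(\kappa+(1-\kappa)/t)$, for $t=1,2,\dots$.
Vector linear codes achieve this curve for every such problem.
Conversely, on strong powers of long directed cycles no code, linear or not, improves on it by more than $o(N)$.
In particular, an integer average locality $r$ always retains a fraction $1-1/r$ of the transmissions saved by the min-rank solution, and no larger fraction can be guaranteed.
The same statements hold for the maximum locality over the receivers when the side information graph is vertex-transitive.
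For arbitrary graphs, the curve is achieved with maximum locality $4r-3$ in place of $r$.
\end{abstract}

\section{Introduction} \label{sec:intro}

In index coding~\cite{BK,BBJK}, a transmitter serves $N$ receivers over a broadcast channel, and each receiver already knows some of the messages wanted by the others.
The best scalar linear code has length equal to the min-rank $k$ of the side information graph, so it saves $N-k$ transmissions.
However, a receiver may have to read all $k$ coded symbols to recover one message symbol.
A \emph{locally decodable} index code limits this cost.
The \emph{locality} of a receiver is the number of symbols it reads per symbol it demands, and one may constrain either the average locality or the \emph{overall} (maximum) locality.

Local decodability was introduced by Haviv and Langberg~\cite{HL} in a study of random graphs.
Natarajan, Krishnan and Lalitha~\cite{NKL} showed that fractional coloring is optimal at locality one, and solved the directed $3$-cycle.
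Natarajan, Dau, Krishnan and Lalitha~\cite{NDKL} then considered min-rank $N-1$.
They proved that the optimal vector linear rate for the directed $N$-cycle, $N\geq3$, at locality $r$ is
\begin{equation} \label{eq:cycle}
\max\left\{N-1,\ \frac{N(N-1-r)}{N-2}\right\},
\end{equation}
and they found the scalar linear trade-off for all problems of min-rank $N-1$.
For these problems, locality $2$ is enough to keep the one transmission that is saved.

This raises the question of how much bounded locality can keep when many transmissions are saved.
Constructions for general graphs appear in~\cite{NKL,NKLD}, without matching converses.
Karmoose \emph{et al.}~\cite{KSCF} convert a binary scalar code of length $k$ into one of integer locality $r<\lceil k/2\rceil$ and length $\min\{N,r2^{\lceil k/r\rceil}\}$.
This guarantees no saving when $r$ is fixed and $k$ grows in proportion to $N$.

We answer the question in the worst case, for every value of the normalized min-rank $\kappa=k/N\in(0,1)$.
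Let $F_\kappa$ be the piecewise linear function with corner points
\begin{equation} \label{eq:corners}
\left(1+(t-1)\kappa,\ \ \kappa+\frac{1-\kappa}{t}\right),\qquad t=1,2,\dots
\end{equation}
Our results are the following.
\begin{itemize}
\item Every problem of min-rank $\kappa N$ has vector linear codes of average locality at most $r$ and rate at most, or arbitrarily close to, $NF_\kappa(r)$ (Section~\ref{sec:scheme}).
The overall locality can be made at most $r$ for vertex-transitive graphs, and at most $4r-3$ for all graphs.
\item For strong powers of directed cycles of growing length whose normalized min-rank tends to $\kappa$, the optimal rate is $(F_\kappa(r)+o(1))N$ for each fixed $r\geq1$ (Section~\ref{sec:powers}).
This holds for linear and non-linear codes, and for both notions of locality.
\end{itemize}
Thus $F_\kappa$ is exactly the worst-case trade-off for average locality.
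For large min-rank the natural measure of performance is the number of saved transmissions~\cite{CASL}.
Letting $\kappa\to1$, we find that the fraction of the $N-k$ savings that an integer average locality $r$ guarantees is exactly $1-1/r$.

The main contribution is the converse.
The proof of~\eqref{eq:cycle} in~\cite{NDKL} distinguishes the symbols read by one receiver from those read by several.
Section~\ref{sec:structure} gives an inequality that accounts for a symbol with any number $t$ of readers: on suitable graphs, it delivers at most $t/(1+(t-1)\kappa)$ message symbols in an amortized sense.
To apply it, we construct nearly minimum random feedback vertex sets that rarely distinguish two nearby receivers.

Several ingredients come from earlier work.
The achievability scheme applies the delivery rule of coded caching~\cite{MN} to the columns of a fitting matrix.
Strong powers of directed cycles were used in~\cite{GR} to obtain graphs of large girth and large guessing number.
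Averaging over orderings is standard in converses for caching with uncoded placement~\cite{WTP,YMA}.
Charging each symbol to the first block of receivers that reads it resembles the rank bounds for linear regenerating codes in~\cite{EMT,PK}, and the weights that we charge are those in the chain rule proof of Shearer's inequality.

\noindent
\emph{Notation:}
We write $[a]=\{1,\dots,a\}$, with $[0]=\varnothing$.
The field of size $q$ is $\Fb_q$, and $\Zb_g$ denotes the integers modulo $g$.
A set used as a subscript selects the corresponding components, as in $\cw_P=(c_s, s\in P)$.

\section{System Model \& Preliminaries} \label{sec:model}

A problem is a directed graph $G$ on a set $\Vc$ of $N$ receivers.
Receiver $v$ demands a message $\x_v\in\Ac^M$, where $\Ac$ is a finite alphabet with $|\Ac|\geq2$.
It knows the messages of its out-neighbors $K_v\subseteq\Vc\setminus\{v\}$.
An index code maps the messages to a codeword $\cw\in\Ac^\ell$ and specifies fixed query sets $R_v\subseteq[\ell]$, such that $\x_v$ is a function of $(\cw_{R_v},\x_{K_v})$ for every $v$.
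The rate is $\beta=\ell/M$, and the locality of $v$ is $r_v=|R_v|/M\geq1$.
The overall locality is $\max_v r_v$, and the average locality is $\ravg=\sum_v r_v/N$.

We use four trade-off functions, each an infimum of rates over all message lengths.
The functions $\beta^*_{G,q}(r)$ and $\beta^*_G(r)$ refer to $\Fb_q$-linear codes and to arbitrary codes, respectively, of overall locality at most $r$.
The functions $\bar\beta_{G,q}(r)$ and $\bar\beta_G(r)$ are defined in the same way with $\ravg\leq r$.
Of the four, $\bar\beta_G(r)$ is the smallest and $\beta^*_{G,q}(r)$ is the largest.
Time sharing between codes in rational proportions averages their rates and their receiver localities, and preserves linearity.

A matrix $\pmb{A}\in\Fb_q^{\Vc\times\Vc}$ \emph{fits} $G$ if $A_{v,v}=1$ for all $v$, and $A_{u,v}=0$ whenever $u\notin K_v\cup\{v\}$.
The least rank of such a matrix is $\minrank(G)$.
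If $\pmb{A}$ fits $G$, then receiver $v$ can decode from its side information and
\begin{equation} \label{eq:y}
\y_v=\sum_{u}A_{u,v}\,\x_u\in\Fb_q^M.
\end{equation}
A \emph{feedback vertex set} is a set $X\subseteq\Vc$ whose removal leaves no directed cycle.
Any such set satisfies $\minrank(G)\geq N-|X|$~\cite{BBJK}.

Let $\varphi:[1,\infty)\to(0,1]$ equal $1/t$ at each positive integer $t$ and be linear between consecutive integers.
The function with the corner points~\eqref{eq:corners} is
\begin{equation} \label{eq:F}
F_\kappa(r)=\kappa+(1-\kappa)\,\varphi\!\left(1+\frac{r-1}{\kappa}\right),\qquad r\geq1.
\end{equation}
It is convex and decreasing in $r$, non-decreasing in $\kappa\in(0,1)$, and jointly continuous.

\begin{example}[\emph{Strong powers of a directed cycle}] \label{ex:power}
For $g\geq3$, let $C_g^n$ be the graph with $\Vc=\Zb_g^n$ and
\begin{equation*}
K_v=\left\{v+w \,\middle|\, w\in\{0,1\}^n,\ w\neq0\right\}.
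\end{equation*}
It has $N=g^n$ vertices, and translations act transitively on it.
The directed $g$-cycle $C_g^1$ is fitted by the identity minus a cyclic shift matrix, which has rank $g-1$ over every field.
The $n$-th Kronecker power of this matrix fits $C_g^n$.
Also, $\{1,\dots,g-1\}^n$ contains no directed cycle.
Hence $\minrank(C_g^n)=(1-1/g)^nN$.
Every directed cycle in $C_g^n$ has length at least $g$, so coding separately over cycles saves at most $N/g$ transmissions.
\end{example}

\section{Structure of Locally Decodable Index Codes} \label{sec:structure}

This section applies to arbitrary codes.
Take the messages to be independent and uniform, and measure entropy to the base $|\Ac|$.
For $U\subseteq\Vc$, put $R(U)=\bigcup_{v\in U}R_v$.
Let
\begin{equation*}
T_s=\{v \mid s\in R_v\},\qquad t_s=|T_s|,
\end{equation*}
so that $T_s$ is the set of readers of $c_s$.
We discard unread symbols, and number the rest so that $t_1\geq\dots\geq t_\ell\geq1$.
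Counting the queries in two ways gives
\begin{equation} \label{eq:count}
\sum_s t_s=NM\ravg.
\end{equation}

\subsection{Two inequalities for a split of the receivers}

A \emph{split} of $G$ is a set $Z\subseteq\Vc$ together with a partition of $\Vc\setminus Z$ into \emph{blocks}, such that no edge joins two different blocks.
Thus $K_v\subseteq B\cup Z$ for each $v$ in a block $B$.
For a block $B$ and $s\in R(B)$, define the weight
\begin{equation} \label{eq:omega}
\omega_{B,s}=1-H\!\left(c_s \,\middle|\, \cw_{R(B)\cap[s-1]},\ \x_{B\cup Z}\right)\in[0,1].
\end{equation}
The weights depend only on the code and the split.

Now fix also a feedback vertex set $X$ and an integer $0\leq a\leq\ell$.
For each block $B$, put $P_B=R(B\setminus X)$ and
\begin{equation*}
I_B=I\!\left(\cw_{P_B\cap[a]};\ \x_{B\setminus X} \,\middle|\, \x_{Z\cup(B\cap X)}\right).
\end{equation*}

\begin{lemma} \label{lem:local}
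Every block $B$ satisfies
\begin{equation*}
M|B\setminus X|\leq I_B+\sum_{s\in P_B,\ s>a}\omega_{B,s}.
\end{equation*}
\end{lemma}
\begin{proof}
Write $P=P_B$ and $Y=Z\cup(B\cap X)$.
The set $B\setminus X$ is acyclic, and its side information lies in $B\cup Z$.
Its receivers can therefore decode one after another from $(\cw_P,\x_Y)$.
Hence
\begin{align*}
M|B\setminus X|&=I(\cw_P;\x_{B\setminus X}\mid\x_Y)\\
&=I_B+I(\cw_{P\setminus[a]};\x_{B\setminus X}\mid\cw_{P\cap[a]},\x_Y)\\
&\leq I_B+|P\setminus[a]|-H(\cw_{P\setminus[a]}\mid\cw_{P\cap[a]},\x_{B\cup Z}).
\end{align*}
By the chain rule, the last entropy is the sum of $H(c_s\mid\cw_{P\cap[s-1]},\x_{B\cup Z})$ over $s\in P\setminus[a]$.
Each term is at least $1-\omega_{B,s}$, because $P\subseteq R(B)$.
\end{proof}

Next, list the blocks in some order $B_1,B_2,\dots$.
For $B=B_j$, let
\begin{equation*}
S_B=\big(R(B)\cap[a]\big)\setminus\big(P_B\cup R(B_1\cup\dots\cup B_{j-1})\big).
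\end{equation*}
In words, $s\in S_B$ if $s\leq a$, the block $B$ is the first to read $c_s$, and all the readers of $c_s$ in $B$ lie in $X$.

\begin{lemma} \label{lem:global}
For every order of the blocks,
\begin{equation*}
\sum_B\Big(I_B+\sum_{s\in S_B}\omega_{B,s}\Big)\leq a.
\end{equation*}
\end{lemma}
\begin{proof}
For $Q\subseteq[\ell]$ and $Y\subseteq\Vc$, let
\begin{equation*}
\Psi(Q,Y)=|Q|-H(\cw_Q\mid\x_Y).
\end{equation*}
This is non-decreasing in both arguments.
Put $Y_j=Z\cup B_1\cup\dots\cup B_j$ and $Q_j=R(B_1\cup\dots\cup B_j)\cap[a]$.
Then $\Psi(Q_0,Y_0)=0$, and $\Psi(Q_j,Y_j)\leq a$ for all $j$.
It suffices to show that step $j$ increases $\Psi$ by at least the term corresponding to $B=B_j$.

First pass to $Q'=Q_{j-1}\cup(P_B\cap[a])$ and $Y'=Y_{j-1}\cup(B\cap X)$.
This does not decrease $\Psi$.

Next add $B\setminus X$ to $Y'$.
Since $\x_{B\setminus X}$ is independent of $\x_{Y'}$,
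\begin{equation*}
\Psi(Q',Y_j)-\Psi(Q',Y')=I(\cw_{Q'},\x_{Y'};\ \x_{B\setminus X})\geq I_B.
\end{equation*}
The inequality uses $Q'\supseteq P_B\cap[a]$ and $Y'\supseteq Z\cup(B\cap X)$.

Finally, $Q_j$ is the disjoint union of $Q'$ and $S_B$.
So $\Psi(Q_j,Y_j)-\Psi(Q',Y_j)$ equals
\begin{equation*}
\sum_{s\in S_B}\left(1-H\!\left(c_s \,\middle|\, \cw_{Q'\cup(S_B\cap[s-1])},\ \x_{Y_j}\right)\right).
\end{equation*}
For $s\in S_B$ we have $s\leq a$, so $R(B)\cap[s-1]$ is contained in $Q'\cup(S_B\cap[s-1])$.
Also $B\cup Z\subseteq Y_j$.
Hence the term for $s$ is at least $\omega_{B,s}$.
\end{proof}

Summing Lemma~\ref{lem:local} over the blocks and applying Lemma~\ref{lem:global}, we obtain
\begin{multline} \label{eq:combined}
M\,|\Vc\setminus(Z\cup X)|\leq a\\
+\sum_B\sum_{s\in R(B)}\omega_{B,s}\big(\mathbf{1}\{s\in P_B,\ s>a\}-\mathbf{1}\{s\in S_B\}\big).
\end{multline}

\subsection{The value of a symbol with $t$ readers}

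We will choose $X$, $a$ and the order at random, so that the unknown weights in~\eqref{eq:combined} nearly cancel.
This needs the following property of the graph.
We say that $X$ \emph{distinguishes} $u$ and $v$ if it contains exactly one of them.

\begin{definition} \label{def:smooth}
Let $\kappa,\epsilon\in(0,1)$.
A graph is \emph{$(\kappa,\epsilon)$-smooth} if it has a random split and an independent random feedback vertex set $X$ such that, for all vertices $u$ and $v$,
\begin{enumerate}
\item[(i)] $\Pr[v\in Z]\leq\epsilon$;
\item[(ii)] $\Pr[v\notin X]=\kappa$;
\item[(iii)] with probability at most $\epsilon^2$, the vertices $u$ and $v$ lie in the same block and $X$ distinguishes them.
\end{enumerate}
\end{definition}

\begin{theorem} \label{thm:count}
Every index code with $\ravg\leq r$ for a $(\kappa,\epsilon)$-smooth graph satisfies
\begin{equation*}
\sum_{s=1}^{\ell}\frac{t_s}{1+(t_s-1)\kappa}\ \geq\ \left(1-\frac{3r\epsilon}{\kappa}\right)NM.
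\end{equation*}
\end{theorem}
\begin{proof}
Call $s$ \emph{heavy} if $t_s>1/\epsilon$, and \emph{light} otherwise.
Put $\theta_s=1$ for heavy $s$, and
\begin{equation*}
\theta_s=\frac{\kappa t_s}{1+(t_s-1)\kappa}
\end{equation*}
for light $s$.
Then $1\geq\theta_1\geq\dots\geq\theta_\ell>0$, so there is a random integer $a$ with $\Pr[s\leq a]=\theta_s$ for every $s$.
Choose the split, $X$ and $a$ independently, and order the blocks uniformly at random.

Condition on the split, which fixes the weights.
For $s\in R(B)$, let
\begin{equation*}
\pi=\Pr[s\in P_B]=\Pr[T_s\cap B\not\subseteq X].
\end{equation*}
At most $t_s$ blocks meet $T_s$, so $\Pr[s\in S_B]\geq\theta_s(1-\pi)/t_s$.
The expected coefficient of $\omega_{B,s}$ in~\eqref{eq:combined} is therefore at most
\begin{equation} \label{eq:coeff}
(1-\theta_s)\pi-\frac{\theta_s(1-\pi)}{t_s}.
\end{equation}
For heavy $s$ this is non-positive.
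For light $s$ it vanishes at $\pi=\kappa$, by the choice of $\theta_s$.
Its slope in $\pi$ is $1-\theta_s+\theta_s/t_s\in[0,1]$, so it is at most $\max\{\pi-\kappa,0\}$.

Fix any $v\in T_s\cap B$.
If $T_s\cap B\not\subseteq X$, then either $v\notin X$, or $X$ distinguishes $v$ from some $u\in T_s\cap B$.
By (ii),
\begin{equation*}
\max\{\pi-\kappa,0\}\leq\sum_{\{u,v\}\subseteq T_s\cap B}\Pr[X\text{ distinguishes }u,v].
\end{equation*}
Now use $0\leq\omega_{B,s}\leq1$, sum over $B$, and average over the split.
By (iii), a light $s$ contributes at most $\epsilon^2t_s^2\leq\epsilon t_s$ to the expectation of the double sum in~\eqref{eq:combined}.
By~\eqref{eq:count}, the total contribution is at most $\epsilon rNM$.

There are at most $\epsilon rNM$ heavy indices, again by~\eqref{eq:count}.
Also $\Eb[a]=\sum_s\theta_s$, and the left side of~\eqref{eq:combined} has expectation at least $\kappa(1-\epsilon)NM$.
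Hence
\begin{equation*}
\kappa(1-\epsilon)NM\leq\sum_s\frac{\kappa t_s}{1+(t_s-1)\kappa}+2\epsilon rNM.
\end{equation*}
Dividing by $\kappa$ and using $\epsilon\leq r\epsilon/\kappa$ proves the theorem.
\end{proof}

\begin{corollary} \label{cor:rate}
If $G$ is $(\kappa,\epsilon)$-smooth and $\eta=3r\epsilon/\kappa<1$, then
\begin{equation*}
\bar\beta_G(r)\geq(1-\eta)\,N\,F_\kappa\!\left(\frac{r}{1-\eta}\right).
\end{equation*}
\end{corollary}
\begin{proof}
Put $\rho_t=1+(t-1)\kappa$, and note that $F_\kappa(\rho_t)=\rho_t/t$.
For a code with $\ravg\leq r$, let $z_s=t_s/(NM\rho_{t_s})$ and $z=\sum_sz_s$.
Theorem~\ref{thm:count} gives $z\geq1-\eta$.
Moreover,
\begin{equation*}
\sum_sz_s\rho_{t_s}=\ravg,\qquad\sum_sz_sF_\kappa(\rho_{t_s})=\frac{\beta}{N}.
\end{equation*}
By Jensen's inequality, $\beta/N\geq zF_\kappa(\ravg/z)$.
The claim follows because $F_\kappa$ is decreasing.
\end{proof}

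\section{Vector Linear Coding for Arbitrary Min-Rank} \label{sec:scheme}

Let $k=\minrank(G)<N$.
Fix a fitting matrix of rank $k$, and define the vectors $\y_v$ by~\eqref{eq:y}.
Choose $k$ receivers whose columns form a basis of the column space, and call them \emph{pivots}.
All our codes transmit the vectors $\y_v$ of the pivots, so each pivot has locality one.
The remaining receivers are served by the delivery rule of~\cite{MN}.
The part of the pivot vectors that such a receiver reads plays the role of its cache.

\begin{lemma} \label{lem:cache}
Let $E$ be a set of $h\geq1$ non-pivots whose columns lie in the span of the columns of $p$ pivots.
Let $0\leq\tau\leq h$ be an integer, and let $\binom{h}{\tau}$ divide $M$.
With an additional rate of $(h-\tau)/(\tau+1)$, every receiver in $E$ can decode with locality $1+\tau(p-1)/h$.
\end{lemma}
\begin{proof}
Divide the $M$ positions of a message into equal packets, indexed by the $\tau$-subsets $U$ of $E$.
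Let $\y_v^U$ be the restriction of $\y_v$ to packet $U$.
For every $(\tau+1)$-subset $T$ of $E$, transmit
\begin{equation} \label{eq:xor}
\sum_{u\in T}\y_u^{T\setminus\{u\}}.
\end{equation}
The additional rate is $\binom{h}{\tau+1}/\binom{h}{\tau}=(h-\tau)/(\tau+1)$.

For every $U\ni v$, receiver $v$ reads packet $U$ of each of the $p$ pivot vectors.
From these it computes $\y_u^U$ for all $u\in E$, including $u=v$.
For every $U\not\ni v$, it reads~\eqref{eq:xor} with $T=U\cup\{v\}$.
It knows all the terms except $\y_v^U$, and so recovers this term too.
The fraction of sets $U$ that contain $v$ is $\tau/h$.
Thus the locality is $p\tau/h+1-\tau/h$.
\end{proof}

Apply the lemma to all the non-pivots, with $h=N-k$ and $p=k$.
For each $0\leq\tau\leq N-k$, we obtain a linear code of message length $\binom{N-k}{\tau}$ with
\begin{equation} \label{eq:finite}
\beta=k+\frac{N-k-\tau}{\tau+1},\qquad\ravg=1+\frac{\tau(k-1)}{N}.
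\end{equation}
Its overall locality is $1+\tau(k-1)/(N-k)$.

\begin{example}
For $k=N-1$, the choices $\tau=0$ and $\tau=1$ in~\eqref{eq:finite} give the two corner points of~\eqref{eq:cycle}.
For general $k$, the choice $\tau=N-k$ gives rate $k$ and average locality $k(N-k+1)/N$.
This is the point obtained in~\cite[Theorem~4]{NKL} for graphs with cyclic symmetry.
The choice $\tau=1$ saves $(N-k+1)/2$ transmissions with $\ravg<2$, whatever the values of $N$ and $k$.
\end{example}

\begin{theorem} \label{thm:ach}
Let $\minrank(G)=\kappa N$ with $\kappa<1$, and let $r\geq1$.
\begin{enumerate}
\item[(a)] $\bar\beta_{G,q}(r)\leq NF_\kappa(r)$.
\item[(b)] If $G$ is vertex-transitive, then $\beta^*_{G,q}(r)\leq NF_\kappa(r)$.
\item[(c)] For every $G$, $\beta^*_{G,q}(4r-3)\leq NF_\kappa(r)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By time sharing, it suffices to treat the corner points $r=1+\tau\kappa$ for integers $\tau\geq0$.
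There $NF_\kappa(r)=k+(N-k)/(\tau+1)$.
Part (a) follows from~\eqref{eq:finite}, with $\tau$ replaced by $\min\{\tau,N-k\}$.

For (b), time share equally between the images of this code under all the automorphisms of $G$.
The rate is unchanged, and every receiver now has locality $\ravg$.

Part (c) is proved in Appendix~\ref{app:overall}.
\end{proof}

\section{Strong Powers of Directed Cycles} \label{sec:powers}

We now determine the asymptotic trade-off for the graphs of Example~\ref{ex:power}.

\begin{theorem} \label{thm:powers}
Let $g\to\infty$, and let $n=n(g)$ satisfy $(1-1/g)^n\to\kappa\in(0,1)$.
Put $G=C_g^n$ and $N=g^n$.
For every fixed $r\geq1$ and every field $\Fb_q$, each of
\begin{equation*}
\bar\beta_G(r),\quad\bar\beta_{G,q}(r),\quad\beta^*_G(r),\quad\beta^*_{G,q}(r)
\end{equation*}
equals $(F_\kappa(r)+o(1))N$.
\end{theorem}

The two halves of the proof are in Sections~\ref{sec:converse} and~\ref{sec:achievability}.
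Section~\ref{sec:worst} deduces the worst-case trade-off.

\subsection{Converse} \label{sec:converse}

We will show that $C_g^n$ is smooth.
For $u,v\in\Zb_g^n$, represent $v-u$ by integers $d_1,\dots,d_n$ with $|d_i|\leq g/2$, and put
\begin{equation*}
D(u,v)=\frac1g\sum_{i=1}^n|d_i|.
\end{equation*}
Pairs with large $D$ will rarely share a block, and pairs with bounded $D$ will rarely be distinguished by $X$.

\begin{lemma} \label{lem:split}
Let $g\geq4$ and $0<\delta\leq1$.
There is a random split of $C_g^n$ such that $\Pr[v\in Z]\leq2\delta n/g$ for every $v$, and any $u,v$ share a block with probability at most $e^{-\delta D(u,v)}$.
\end{lemma}
\begin{proof}
Select each coordinate $i\in[n]$ independently with probability $\delta$.
For each selected $i$, choose an independent uniform $\xi_i\in\Zb_g$.
Removing $\xi_i$ and $\xi_i+\lfloor g/2\rfloor$ divides $\Zb_g$ into two arcs.
Let $Z$ consist of the vertices that take a removed value in some selected coordinate.
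Two other vertices are in the same block if they lie in the same arc in every selected coordinate.

An edge changes each coordinate by at most one, so this is a split.
The bound on $\Pr[v\in Z]$ is a union bound.

Each arc has fewer than $g/2$ points.
Hence, if $u$ and $v$ share a block and $i$ is selected, $\xi_i$ avoids the shortest path from $u_i$ to $v_i$ in $\Zb_g$.
The probability that this holds for all selected $i$ is at most $\prod_i(1-\delta|d_i|/g)\leq e^{-\delta D(u,v)}$.
\end{proof}

The obvious feedback vertex set deletes one value of each coordinate.
It is unsuitable here, since it often distinguishes $v$ from its neighbor $v+(1,\dots,1)$.
We will instead cut along differences of sums of coordinates.
Two sums of the same length change by nearly the same amount under any short displacement, provided that their length is chosen at random from many scales.

\begin{lemma} \label{lem:fvs}
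Let $J\geq1$ be an integer with $2^J\leq\min\{n,g\}$.
There is a random feedback vertex set $X$ of $C_g^n$ such that, for all $u$ and $v$,
\begin{equation} \label{eq:marginal}
\Pr[v\notin X]=\frac1J\sum_{j=0}^{J-1}\left(1-\frac{2^j}{g}\right)^{\lfloor n/2^j\rfloor+1},
\end{equation}
and $X$ distinguishes $u$ and $v$ with probability at most
\begin{equation} \label{eq:dist}
\frac{2^{J+1}}{g}+8\sqrt{\frac{n\,D(u,v)}{gJ}}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Construction:}
Choose $m$ uniformly from $\{1,2,4,\dots,2^{J-1}\}$, and put $L=\lfloor n/m\rfloor\geq2$.
Choose a uniformly random partition of $[n]$ into sets $\Gamma_1,\dots,\Gamma_L$ of size $m$ and a remainder $\Gamma_0$.
Let $\sigma_b(v)=\sum_{i\in\Gamma_b}v_i$, and define linear forms with integer coefficients by
\begin{equation*}
\lambda_0=\sigma_0,\quad\lambda_1=\sigma_1,\quad\lambda_b=\sigma_b-\sigma_{b-1}\ \ (2\leq b\leq L).
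\end{equation*}
Choose independent uniform $\xi_0,\dots,\xi_L\in\Zb_g$.
Let $X=X_0\cup\dots\cup X_L$, where
\begin{equation*}
X_b=\left\{v \,\middle|\, (\lambda_b(v)-\xi_b)\bmod g\in\{0,\dots,m-1\}\right\}.
\end{equation*}
The independence of the $\xi_b$ gives~\eqref{eq:marginal}.

\emph{$X$ meets every cycle:}
Suppose that a directed cycle avoids $X$.
At each of its vertices, the residue of $\lambda_b(v)-\xi_b$ lies in $\{m,\dots,g-1\}$.
Along an edge from $v$ to $v+w$, where $w\in\{0,1\}^n$, the integer $\lambda_b(w)$ has absolute value at most $m$.
A step of this size cannot jump over the $m$ forbidden residues.
So the residue changes by exactly the integer $\lambda_b(w)$.

Let $W\in\Zb^n$ be the sum of the vectors $w$ around the cycle.
It follows that $\lambda_b(W)=0$ over the integers for every $b$.
Hence $\sigma_b(W)=0$ for every $b$.
This is impossible, because $W$ is non-negative and non-zero.

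\emph{$X$ rarely distinguishes a close pair:}
Given $m$ and the partition, $X_b$ distinguishes $u$ and $v$ with probability at most $2\min\{|\lambda_b(d)|,m\}/g$, where $d=(d_1,\dots,d_n)$.
Given $m$, the integers $\lambda_b(d)$ with $b\geq2$ all have the same distribution as $\Delta=\lambda_2(d)$.
Treating $b=0,1$ separately, we see that $X$ distinguishes $u$ and $v$ with probability at most
\begin{equation} \label{eq:union}
\frac{2^{J+1}}{g}+\frac{2n}{g}\,\Eb\min\left\{\frac{|\Delta|}{m},1\right\}.
\end{equation}

Condition on $m$.
Let $d'_i=d_i$ if $|d_i|\leq m$, and $d'_i=0$ otherwise, and put $\Delta'=\lambda_2(d')$.
Then
\begin{equation*}
\Pr[\Delta\neq\Delta'\mid m]\leq\frac{2m}{n}\,\big|\{i : |d_i|>m\}\big|.
\end{equation*}
We can write $\Delta'=\sum_{h=1}^m(d'_{i_h}-d'_{j_h})$, where $i_1,j_1,\dots,i_m,j_m$ is a uniformly random sequence of distinct indices.
Exchanging one $i_h$ with $j_h$ preserves the distribution and negates only the $h$-th summand.
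The summands are therefore orthogonal, which gives
\begin{equation*}
\Eb\big[(\Delta')^2\mid m\big]\leq\frac{4m}{n}\sum_i(d'_i)^2.
\end{equation*}
Together, these two bounds yield
\begin{equation*}
\Eb\left[\min\left\{\frac{\Delta^2}{m^2},1\right\}\,\middle|\,m\right]\leq\frac4n\sum_i\min\left\{\frac{d_i^2}{m},\,m\right\}.
\end{equation*}

As $m$ ranges over the powers of two, the sum of $\min\{d_i^2/m,m\}$ is at most $4|d_i|$.
Indeed, the terms with $m<|d_i|$ and those with $m\geq|d_i|$ form two geometric series, each with sum at most $2|d_i|$.
Averaging over $m$, we obtain
\begin{equation*}
\Eb\min\left\{\frac{\Delta^2}{m^2},1\right\}\leq\frac{16\,g\,D(u,v)}{nJ}.
\end{equation*}
The Cauchy--Schwarz inequality and~\eqref{eq:union} now give~\eqref{eq:dist}.
\end{proof}

We can now prove the lower bound in Theorem~\ref{thm:powers}.
Its hypothesis implies $n/g\to\gamma$, where $\gamma=\ln(1/\kappa)>0$.
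Fix $0<\epsilon<\kappa/(3r)$.
Choose, in this order, constants $\delta\in(0,1]$, $D_0>0$ and an integer $J$ such that
\begin{equation*}
2\delta\gamma<\epsilon,\qquad e^{-\delta D_0}\leq\epsilon^2,\qquad8\sqrt{\gamma D_0/J}<\epsilon^2.
\end{equation*}
Take the split of Lemma~\ref{lem:split} and, independently, the set $X$ of Lemma~\ref{lem:fvs}.
We check Definition~\ref{def:smooth} for all sufficiently large $g$.

Condition (i) holds by the choice of $\delta$.
Condition (ii) holds with the value $\kappa_g$ given by~\eqref{eq:marginal}.
Since $J$ is fixed, $\kappa_g\to e^{-\gamma}=\kappa$.
For (iii), a pair with $D(u,v)>D_0$ shares a block with probability at most $\epsilon^2$.
A pair with $D(u,v)\leq D_0$ is distinguished with probability at most $\epsilon^2$, by~\eqref{eq:dist}.

Thus $C_g^n$ is $(\kappa_g,\epsilon)$-smooth.
With $\eta=3r\epsilon/\kappa$, Corollary~\ref{cor:rate} and the continuity of $F$ give
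\begin{equation*}
\liminf_{g\to\infty}\frac{\bar\beta_G(r)}{N}\geq(1-\eta)F_\kappa\!\left(\frac{r}{1-\eta}\right).
\end{equation*}
Letting $\epsilon\to0$ gives the lower bound $F_\kappa(r)$ for the smallest of the four trade-off functions.
None of the estimates depends on the alphabet or the message length.

\subsection{Achievability} \label{sec:achievability}

The graph $C_g^n$ is vertex-transitive, and its normalized min-rank $(1-1/g)^n$ tends to $\kappa$.
Theorem~\ref{thm:ach}(b) and the continuity of $F$ give $\limsup_{g\to\infty}\beta^*_{G,q}(r)/N\leq F_\kappa(r)$.
This bounds the largest of the four functions, and completes the proof of Theorem~\ref{thm:powers}.

\subsection{The worst-case trade-off} \label{sec:worst}

\begin{theorem} \label{thm:worst}
Fix a field $\Fb_q$ and $r\geq1$.
Let $G$ range over side information graphs of all sizes $N$.
For every $\kappa\in(0,1)$,
\begin{equation} \label{eq:worst}
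\sup_{\minrank(G)\leq\kappa N}\ \frac{\bar\beta_{G,q}(r)}{N}=F_\kappa(r).
\end{equation}
Moreover,
\begin{equation} \label{eq:savings}
\inf_{\minrank(G)<N}\ \frac{N-\bar\beta_{G,q}(r)}{N-\minrank(G)}=1-\varphi(r),
\end{equation}
which is $1-1/r$ when $r$ is an integer.
Both identities also hold with $\bar\beta_G$ in place of $\bar\beta_{G,q}$.
If $G$ is restricted to vertex-transitive graphs, they hold for all four trade-off functions.
\end{theorem}
\begin{proof}
\emph{Converse:}
For $\kappa'\in(0,1)$, apply Theorem~\ref{thm:powers} with $n=\lceil g\ln(1/\kappa')\rceil$.
If $\kappa'<\kappa$, these graphs eventually have min-rank at most $\kappa N$.
So the supremum in~\eqref{eq:worst} is at least $F_{\kappa'}(r)$, and we let $\kappa'\to\kappa$.
Along the same graphs, the ratio in~\eqref{eq:savings} tends to $1-\varphi(1+(r-1)/\kappa')$, and we let $\kappa'\to1$.
These graphs are vertex-transitive, and the limits are the same for all four functions.

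\emph{Achievability:}
Parts (a) and (b) of Theorem~\ref{thm:ach} give the upper bound in~\eqref{eq:worst}, because $F_\kappa$ is non-decreasing in $\kappa$.
For a graph of min-rank $\kappa'N<N$, they show that the ratio in~\eqref{eq:savings} is at least
\begin{equation*}
\frac{1-F_{\kappa'}(r)}{1-\kappa'}=1-\varphi\!\left(1+\frac{r-1}{\kappa'}\right)\geq1-\varphi(r).\qedhere
\end{equation*}
\end{proof}

\begin{remark}
For overall locality on arbitrary graphs, we determine the worst case only up to a constant factor in $r-1$.
By Theorems~\ref{thm:ach}(c) and~\ref{thm:worst}, the guaranteed fraction of the savings lies between $1-\varphi((r+3)/4)$ and $1-\varphi(r)$.
The worst-case fraction lost is therefore $\Theta(1/r)$.
We do not know whether vertex-transitivity can be dropped from Theorem~\ref{thm:ach}(b).
\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:ach}(c)} \label{app:overall}

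For each integer $\tau\geq0$, we need a linear code of rate at most $k+(N-k)/(\tau+1)$ and overall locality at most $1+4\kappa\tau$.

If $\kappa\leq3/4$, the code used for part (a) suffices.
Its overall locality is at most $1+\tau\kappa/(1-\kappa)\leq1+4\kappa\tau$.
If $\kappa>3/4$, then $4\kappa>e$, the base of the natural logarithm.
So it is enough to achieve overall locality $1+e\tau$.

Let $(w_1,\dots,w_N)$ be any probability vector on the receivers.
We first construct a code of the required rate with
\begin{equation} \label{eq:weighted}
\sum_iw_i(r_i-1)\leq e\tau.
\end{equation}
Number the receivers so that $w_1\geq\dots\geq w_N$.
Make $i$ a pivot if its column of the fitting matrix is not in the span of the earlier columns.
Then the column of each receiver $i$ is spanned by the pivots with indices at most $i$.

For $\zeta\in[0,1)$ and $b\in\Zb$, let $E_b$ be the set of non-pivots $i$ with
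\begin{equation*}
e^{b+\zeta}<i\leq e^{b+\zeta+1}.
\end{equation*}
Apply Lemma~\ref{lem:cache} to each non-empty $E_b$, with parameter $\min\{\tau,|E_b|\}$ and with the pivots of index at most $e^{b+\zeta+1}$.
The pivot vectors are transmitted only once, and $M$ is a common multiple of the required packet counts.
The set $E_b$ adds at most $|E_b|/(\tau+1)$ to the rate.
Hence the total rate is at most $k+(N-k)/(\tau+1)$.

The lemma also gives $\sum_{i\in E_b}(r_i-1)\leq\tau e^{b+\zeta+1}$.
Define $w(y)=w_{\lfloor y\rfloor+1}$ for $0\leq y<N$, and $w(y)=0$ for $y\geq N$.
Every $i\in E_b$ has $w_i\leq w(e^{b+\zeta})$.
The average of the left side of~\eqref{eq:weighted} over $\zeta$ is therefore at most
\begin{equation*}
\tau\int_0^1\sum_{b\in\Zb}e^{b+\zeta+1}w(e^{b+\zeta})\,d\zeta=e\tau\int_0^\infty w(y)\,dy=e\tau.
\end{equation*}
So some $\zeta$ satisfies~\eqref{eq:weighted}.

Only finitely many locality vectors arise in this construction, and all of them are rational.
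By the minimax theorem, some mixture of them with rational coefficients satisfies $r_i-1\leq e\tau$ for every $i$.
Time sharing according to this mixture completes the proof. \hfill$\square$

\end{document}
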